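\documentclass[10pt,reqno]{amsart}
\usepackage[top=1in,bottom=1.2in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bzeta}{\boldsymbol \zeta}

\title[Truncation estimates for the complex-coordinate FMM]
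{A Short Proof of the Truncation Estimates for the Complex-Coordinate Fast Multipole Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Complex scaling moves the nodes of a boundary integral equation into complex space. Goodwill, Greengard, Hoskins, Rachh and Wang showed that the multipole and local expansions of the Laplace and Helmholtz kernels, in two and three dimensions, still converge geometrically at such nodes. Their hypotheses are that the imaginary part of each coordinate is a nondecreasing Lipschitz function of its real part, and that the real parts of sources and targets are sufficiently well separated. We give a short proof of their estimates, with no loss in the constants, that treats both dimensions at once. A reverse triangle inequality for the complexified distance replaces the singular value computations, Pauli matrices and optimization arguments of the original proof. As in that proof, the Helmholtz estimates use the addition theorems of Graf and Gegenbauer and hold for sufficiently large expansion degree.
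\end{abstract}

\maketitle

\section{Introduction}

The fast multipole method (FMM) \cite{GR} accelerates the application of discretized layer potentials by replacing distant interactions with truncated series. Its accuracy rests on a simple estimate. If the sources lie within distance $r$ of an expansion center and the targets lie at distance at least $R>r$, then the terms of the series decay like $(r/R)^n$.

On unbounded interfaces, it is useful to deform the boundary into complex space, so that outgoing waves decay and the domain can be truncated \cite{BFP,EGHJR,LLQ}. The distance between two nodes is then a complex number, and a priori it may vanish even when the nodes are far apart. Goodwill, Greengard, Hoskins, Rachh and Wang \cite{GGHRW} built an FMM for this setting. Suppose that the imaginary part of each coordinate is a nondecreasing $L$-Lipschitz function of its real part, and that $r$ and $R$ are measured on real parts. Their main analytic result is that the classical truncation estimates persist with $r/R$ replaced by
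\[
    C=\chi\,\frac rR,\qquad \chi=\Bigl(\sqrt{1+L^2/4}+L/2\Bigr)^2,
\]
provided $C<1$. The difficulty is to pass from separation of the real parts to convergence of the series. In two dimensions, they compute the singular values of a two-parameter family of matrices and optimize over the parameters. In three dimensions, they represent vectors by Pauli matrices, diagonalize the associated Gram matrices, and reduce a constrained optimization to a second eigenvalue problem. We know of no other proof.

In this paper, we prove the same estimates by one argument in both dimensions. It has two steps. First, the assumption on the deformation says that each relevant vector is $1+iL/2$ times its real part, plus $i$ times a real vector of relative length at most $L/2$. Second, the complexified length of a complex combination of real vectors obeys a reverse triangle inequality (Lemma~\ref{lem:triangle}). Together these give a single inequality, \eqref{eq:key}, which yields both the rate and the prefactors. The rest of the proof sums classical series.

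The theorem and its constants are due to \cite{GGHRW}. We also follow that paper in reducing the problem to a bound on the two ratios $\lambda_\pm$ defined below, and in treating the Helmholtz kernels by large-order asymptotics. Our two steps have classical antecedents. The shift by $L/2$ is the usual device relating firmly nonexpansive maps to nonexpansive ones \cite[Ch.~4]{BC}. Lemma~\ref{lem:triangle} is a quantitative form of a known fact behind the continuation of harmonic functions to the Lie ball \cite{ACL,Siciak}: the complexified distance from a real point $\bp$ does not vanish at points of Lie norm less than $\|\bp\|$. The link is that the Lie norm is a projective tensor norm \cite{Druzkowski}; see \cite[\S3]{Jefferies} for both facts. We prove the lemma directly, using linear forms like those in Whittaker's integral for harmonic functions \cite[\S18.3]{WW}, and need none of this theory.

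\section{Background}

\subsection{Complexified kernels}
Let $d\in\{2,3\}$ and $\kappa>0$. We write $\bx\cdot\by=\sum_kx_ky_k$ for the bilinear product on $\C^d$ and $\|\cdot\|$ for the Euclidean norm on $\R^d$. The complexified length of $\bz\in\C^d$ is $\rho_{\bz}=\sqrt{\bz\cdot\bz}$. All multivalued functions take their principal values. Given sources $\by_1,\dots,\by_N$ and densities $\sigma_j\in\C$, we consider
\[
    u(\bx)=\sum_{j=1}^N\sigma_j\,G(\bx-\by_j),\qquad \|\vec\sigma\|_1=\sum_{j=1}^N|\sigma_j|,
\]
where $G$ is one of the four kernels in the table below.

\subsection{The classical expansions}
If $\rho_{\bx}\rho_{\by}\ne0$, choose $\alpha\in\C$ with $\bx\cdot\by=\rho_{\bx}\rho_{\by}\cos\alpha$. The term of degree $n\geq0$ in the classical expansion of $G(\bx-\by)$ is the following.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Kernel & $G(\bz)$ & $T_n(\bx,\by)$\\
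\midrule
2-D Laplace & $\log\rho_{\bz}$ & $\log\rho_{\bx}$ if $n=0$, \ $-\frac1n(\rho_{\by}/\rho_{\bx})^n\cos n\alpha$ if $n\ge1$\\
3-D Laplace & $1/\rho_{\bz}$ & $\rho_{\bx}^{-1}(\rho_{\by}/\rho_{\bx})^nP_n(\cos\alpha)$\\
2-D Helmholtz & $H_0^{(1)}(\kappa\rho_{\bz})$ & $(2-\delta_{n0})H_n^{(1)}(\kappa\rho_{\bx})J_n(\kappa\rho_{\by})\cos n\alpha$\\
3-D Helmholtz & $e^{i\kappa\rho_{\bz}}/\rho_{\bz}$ & $i\kappa(2n+1)h_n^{(1)}(\kappa\rho_{\bx})j_n(\kappa\rho_{\by})P_n(\cos\alpha)$\\
\bottomrule
\end{tabular}
\end{center}
Here $P_n$ is the Legendre polynomial, and $j_n$, $h_n^{(1)}$ are the spherical Bessel and Hankel functions. For $\by=0$, we set $T_0=G(\bx)$ and $T_n=0$ for $n\ge1$.

Each term separates into a finite sum $T_n(\bx,\by)=\sum_mO_n^m(\bx)I_n^m(\by)$ of products of outer and inner basis functions. In 2-D, this follows by taking $\alpha=\varphi_{\bx}-\varphi_{\by}$, where $e^{\pm i\varphi_{\bz}}=(z_1\pm iz_2)/\rho_{\bz}$. In 3-D, it follows from the addition formula for spherical harmonics. After multiplication by $\rho_{\bx}^n\rho_{\by}^n$, that formula is a polynomial identity, so it holds at complex points. The multipole and local expansions of degree $P$ about the origin have coefficients $\sum_j\sigma_jI_n^m(\by_j)$ and $\sum_j\sigma_jO_n^m(\by_j)$, respectively. Their values are
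\begin{equation}\label{eq:expansions}
    u_P^{\rm mp}(\bx)=\sum_{j=1}^N\sigma_j\sum_{n=0}^PT_n(\bx,\by_j),\qquad
    u_P^{\rm loc}(\bx)=\sum_{j=1}^N\sigma_j\sum_{n=0}^PT_n(\by_j,\bx).
\end{equation}
These are the expansions of \cite{GGHRW}. Their convergence is governed by the ratios $\lambda_\pm=\rho_{\by}e^{\pm i\alpha}/\rho_{\bx}$, which we take to be zero if $\by=0$. Expanding the square gives
\begin{equation}\label{eq:quadratic}
    \rho_{\bx-t\by}^2=\rho_{\bx}^2(1-t\lambda_+)(1-t\lambda_-),\qquad t\in\C.
\end{equation}

\section{Analytic preliminaries}

\subsection{Classical addition theorems}
The following results are needed only for the Helmholtz kernels. See \cite[\S\S11.3--11.4]{Watson} or \cite[\S10.23(ii)]{DLMF}.

\begin{theorem}[Graf, Gegenbauer]\label{thm:addition}
Let $\xi,\eta,\alpha\in\C$ with $\Re\xi,\Re\eta>0$, and suppose that $\lambda_\pm=\eta e^{\pm i\alpha}/\xi$ satisfy $|\lambda_\pm|<1$. Let $\omega=\xi(1-\lambda_+)^{1/2}(1-\lambda_-)^{1/2}$ and $\omega e^{i\beta}=\xi-\eta e^{-i\alpha}$. Then, for $m\in\Z$,
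\begin{align}
    H_m^{(1)}(\omega)e^{im\beta}&=\sum_{n\in\Z}H^{(1)}_{m+n}(\xi)J_n(\eta)e^{in\alpha},\label{eq:graf}\\
    \frac{e^{i\omega}}{i\omega}&=\sum_{n\ge0}(2n+1)h_n^{(1)}(\xi)j_n(\eta)P_n(\cos\alpha).\label{eq:gegenbauer}
\end{align}
With $J$ in place of $H^{(1)}$, formula \eqref{eq:graf} holds without restriction on $\lambda_\pm$.
\end{theorem}

For fixed $\xi,\eta$ in the open right half-plane, the large-order formulas \cite[10.19.1--2]{DLMF} give
\begin{equation}\label{eq:asymptotic}
    H_n^{(1)}(\xi)J_n(\eta)\sim\frac{-i}{\pi n}\Bigl(\frac\eta\xi\Bigr)^n,\qquad
    i(2n+1)h_n^{(1)}(\xi)j_n(\eta)\sim\frac1\xi\Bigl(\frac\eta\xi\Bigr)^n,\qquad n\to\infty.
\end{equation}

\subsection{A reverse triangle inequality}
In the plane, $\bz\cdot\bz$ is the product of the linear forms $z_1\pm iz_2$. The next proof uses a similar factorization in any dimension, with forms that are allowed to depend on $\bz$.

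\begin{lemma}\label{lem:triangle}
If $\bz=c_0\bv_0+\dots+c_k\bv_k$ with $c_j\in\C$ and $\bv_j\in\R^d$, then
\[
    |\rho_{\bz}|\ge|c_0|\,\|\bv_0\|-\sum_{j=1}^k|c_j|\,\|\bv_j\|.
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side, which we call $\mu$, is positive. Put $\be=\bv_0/\|\bv_0\|$ and $\bz'=\bz-(\be\cdot\bz)\be$, so that $\be\cdot\bz'=0$ and $\bz\cdot\bz=(\be\cdot\bz)^2+\rho_{\bz'}^2$.

There is a real vector $\bff\perp\be$ with $\|\bff\|\le1$ and $\bff\cdot\bz=\rho_{\bz'}$. Indeed, if $\rho_{\bz'}=0$, take $\bff=0$. Otherwise, write $\bz'/\rho_{\bz'}=\ba+i\bb$ with $\ba,\bb$ real and orthogonal to $\be$. This vector has square $1$, which means that $\ba\cdot\bb=0$ and $\|\ba\|^2=1+\|\bb\|^2$. So $\bff=\ba/\|\ba\|^2$ works. Hence
\[
    \bz\cdot\bz=(\be\cdot\bz)^2+(\bff\cdot\bz)^2=(\bzeta_+\cdot\bz)(\bzeta_-\cdot\bz),\qquad \bzeta_\pm=\be\pm i\bff.
\]
Now $\bzeta_\pm\cdot\bv_0=\|\bv_0\|$, while $|\bzeta_\pm\cdot\bv|^2=(\be\cdot\bv)^2+(\bff\cdot\bv)^2\le\|\bv\|^2$ for every real $\bv$. Both factors therefore have modulus at least $\mu$.
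\end{proof}

\section{The complex-coordinate FMM in 2-D and 3-D}

\subsection{Geometric assumptions}

\begin{assumption}\label{assump}
All sources, targets and expansion centers satisfy $\Im x_k=\psi_k(\Re x_k)$ for $k=1,\dots,d$, where $\psi_k:\R\to\R$ and, for some $L\ge0$,
\[
    0\le\psi_k(t)-\psi_k(s)\le L(t-s),\qquad s\le t.
\]
After a translation, the origin is one of the centers.
\end{assumption}

In \cite{GGHRW}, the $\psi_k$ are also smooth and $L<1$. We need neither condition.

Call $\bz\in\C^d$ \emph{admissible} if $z_k=(1+i\gamma_k)\Re z_k$ with $0\le\gamma_k\le L$ for every $k$. All the points in Assumption~\ref{assump} are admissible, and so are their differences. For admissible $\bz\ne0$, the terms of $\bz\cdot\bz=\sum_k(1+i\gamma_k)^2(\Re z_k)^2$ lie in a sector of opening $2\arctan L<\pi$, as in the analysis of Cartesian perfectly matched layers \cite{BP}. Thus
\begin{equation}\label{eq:sector}
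    \rho_{\bz}\ne0,\qquad 0\le\arg\rho_{\bz}<\pi/2.
\end{equation}
This holds along the whole deformation $\Re\bz+i\tau\Im\bz$, $0\le\tau\le1$. Our principal branches are therefore the ones obtained by continuation from the real geometry.

For $0<r<R$, define
\[
    s_\pm=|1+iL/2|\pm L/2,\qquad \chi=s_+/s_-,\qquad C=\chi\,r/R.
\]
Since $s_+s_-=1$ and $s_+-s_-=L$, we have $\sqrt\chi=s_+=1/s_-$, and $C<1$ exactly when $L<(R-r)/\sqrt{Rr}$.

\begin{lemma}\label{lem:separation}
Let $\bx,\by$ be admissible, with $\|\Re\bx\|\ge R$ and $\|\Re\by\|\le r$. Then
\begin{equation}\label{eq:key}
    |\rho_{\bx-t\by}|\ge s_-R-|t|\,s_+r\qquad\text{for all }t\in\C.
\end{equation}
In particular, $|\rho_{\bx}|\ge R/\sqrt\chi$ and $|\lambda_\pm|\le C$. If moreover $C<1$ and $\bx-\by$ is admissible, then
\begin{equation}\label{eq:branch}
    \log\rho_{\bx-\by}=\log\rho_{\bx}+\tfrac12\log(1-\lambda_+)+\tfrac12\log(1-\lambda_-).
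\end{equation}
\end{lemma}

\begin{proof}
Since $|\gamma_k-L/2|\le L/2$, every admissible $\bz$ has the form
\[
    \bz=(1+iL/2)\Re\bz+i\bw,\qquad \bw\in\R^d,\quad\|\bw\|\le(L/2)\|\Re\bz\|.
\]
Split $\bx$ and $\by$ in this way, and apply Lemma~\ref{lem:triangle} to the resulting four terms of $\bx-t\by$, with $\bv_0=\Re\bx$. This gives $|\rho_{\bx-t\by}|\ge s_-\|\Re\bx\|-|t|s_+\|\Re\by\|$, and hence \eqref{eq:key}.

Taking $t=0$ bounds $|\rho_{\bx}|$. If $\lambda_\pm\neq0$, then $t=1/\lambda_\pm$ makes the left side of \eqref{eq:key} vanish, by \eqref{eq:quadratic}. Therefore $|\lambda_\pm|\le C$.

Finally, \eqref{eq:quadratic} shows that the two sides of \eqref{eq:branch} differ by an integer multiple of $\pi i$. By \eqref{eq:sector} and $|\lambda_\pm|<1$, their imaginary parts differ by less than $\pi/2+\pi/4+\pi/4$. So they are equal.
\end{proof}

\subsection{Multipole and local expansions}
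The following statement contains the eight expansion theorems of \cite{GGHRW}, namely Theorems 4.4, 4.5, 4.10, 4.11, 5.4, 5.5, 5.11 and 5.12 of the revised version.

\begin{theorem}[Multipole and local expansions]\label{thm:main}
Let Assumption~\ref{assump} hold, and let $0<r<R$ and $L<(R-r)/\sqrt{Rr}$. Suppose that either
\begin{enumerate}
\item $\|\Re\by_j\|\le r$ for all $j$, $\|\Re\bx\|\ge R$, and $u_P=u_P^{\rm mp}$; or
\item $\|\Re\by_j\|\ge R$ for all $j$, $\|\Re\bx\|\le r$, and $u_P=u_P^{\rm loc}$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
    |u(\bx)-u_P(\bx)|\le A\,\|\vec\sigma\|_1\frac{C^{P+1}}{1-C},\qquad
    A=\begin{cases}
        1/(P+1), & \text{2-D Laplace},\\
        \sqrt\chi/R, & \text{3-D Laplace},\\
        2(1+\epsilon)/(\pi(P+1)), & \text{2-D Helmholtz},\\
        (1+\epsilon)\sqrt\chi/R, & \text{3-D Helmholtz}.
    \end{cases}
\end{equation}
The Laplace bounds hold for all $P\ge0$. The Helmholtz bounds hold for every $\epsilon>0$ and all $P\ge P_0$, where $P_0$ depends on $\epsilon$, $\kappa$ and the points.
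\end{theorem}

\begin{proof}
By \eqref{eq:expansions} and the evenness of $G$, it suffices to consider one pair $\bx,\by$ satisfying all the hypotheses of Lemma~\ref{lem:separation}, and to bound $G(\bx-\by)-\sum_{n\le P}T_n(\bx,\by)$. We may assume that $\by\ne0$. For each kernel, we show that $G(\bx-\by)=\sum_nT_n$ and bound the terms.

\emph{2-D Laplace.} For $n\ge1$, we have $T_n=-(\lambda_+^n+\lambda_-^n)/(2n)$. Expanding the logarithms in \eqref{eq:branch} gives $G(\bx-\by)=\sum_nT_n$, and $|T_n|\le C^n/n$.

\emph{3-D Laplace.} The generating function of the Legendre polynomials gives
\[
    (1-t\lambda_+)^{-1/2}(1-t\lambda_-)^{-1/2}=\rho_{\bx}\sum_{n\ge0}T_nt^n,\qquad |t|<1/C.
\]
At $t=1$, this is $G(\bx-\by)=\sum_nT_n$, by \eqref{eq:branch}. The Taylor coefficients of $(1-t)^{-1/2}$ are positive, so those of the left side are bounded in modulus by those of $(1-Ct)^{-1}$. Thus $|T_n|\le C^n/|\rho_{\bx}|\le C^n\sqrt\chi/R$.

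\emph{Helmholtz.} Theorem~\ref{thm:addition} applies with $\xi=\kappa\rho_{\bx}$ and $\eta=\kappa\rho_{\by}$, and \eqref{eq:branch} shows that $\omega=\kappa\rho_{\bx-\by}$. Formula \eqref{eq:graf} with $m=0$, or formula \eqref{eq:gegenbauer}, gives $G(\bx-\by)=\sum_nT_n$. By \eqref{eq:asymptotic}, $T_n$ is the Laplace term of the same degree and dimension, multiplied by a factor that tends to $2i/\pi$ in 2-D and to $1$ in 3-D.

In each case, summing over $n>P$ and over the sources gives \eqref{eq:main}.
\end{proof}

\subsection{Translation operators}
The translation estimates of \cite{GGHRW} follow from the same lemma. The multipole-to-multipole (M2M), multipole-to-local (M2L) and local-to-local (L2L) operators carry coefficients about a center $\bx_0$ to coefficients about the origin. They are obtained by writing $\by_j=\bx_0+(\by_j-\bx_0)$ in $I_n^m(\by_j)$ or $O_n^m(\by_j)$, applying a classical re-expansion formula, and summing over the sources. The formulas are Graf's for the 2-D Helmholtz kernel, and those of \cite[Chs.~2--3]{Greengard} for the Laplace kernels. At real points with $\|\by'\|<\|\bx'\|$, they express $I_n^m(\bx'-\by')$ and $O_n^m(\bx'-\by')$ as series in the inner functions of $\by'$.

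\begin{corollary}[M2M, M2L and L2L]\label{cor:translation}
Let Assumption~\ref{assump} hold, let $r,R>0$ and $b=\|\Re\bx_0\|$, and let $G$ be a Laplace kernel or the 2-D Helmholtz kernel. Translate the untruncated expansion about $\bx_0$ to the origin, and truncate the result at degree $P$. Then the conclusion of Theorem~\ref{thm:main} holds in each of the following cases, where the conditions on $\by_j$ are imposed for all $j$.
\begin{itemize}
\item M2M, with $r$ replaced by $r+b$, if $\|\Re(\by_j-\bx_0)\|\le r$, $\|\Re\bx\|\ge R$ and $\chi(r+b)<R$.
\item M2L, if $\|\Re(\by_j-\bx_0)\|\le r$, $\|\Re\bx\|\le r$, $b\ge R+r$ and $\chi r<R$.
\item L2L, with $R$ replaced by $R-b$, if $\|\Re(\by_j-\bx_0)\|\ge R$, $\|\Re\bx\|\le r$ and $\chi(r+b)<R$.
\end{itemize}
\end{corollary}

\begin{proof}
The triangle inequality for real parts gives the hypotheses of Theorem~\ref{thm:main} with the stated radii. It remains to check that the re-expansions are valid at our complex points, for then the translated coefficients are exactly those of \eqref{eq:expansions}.

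M2M re-expands an inner function. This is a polynomial identity or Graf's formula for $J$, and needs no condition. M2L and L2L re-expand $O_n^m(\bx'-\by')$, with $(\bx',\by')$ equal to $(\bx_0,\bx_0-\by_j)$ and $(\by_j-\bx_0,-\bx_0)$, respectively. In both cases $\bx'$, $\by'$ and $\bx'-\by'=\by_j$ are admissible, and $\chi\|\Re\by'\|<\|\Re\bx'\|$. Lemma~\ref{lem:separation} gives $|\lambda_\pm|<1$ and \eqref{eq:branch} for this pair. For the Helmholtz kernel, this is what \eqref{eq:graf} requires.

For the Laplace kernels, $O_n^m(\bz)$ is a multiple of $\log\rho_{\bz}$ or a polynomial divided by a power of $\rho_{\bz}$. By \eqref{eq:quadratic}, the function $t\mapsto O_n^m(\bx'-t\by')$ continues holomorphically from $t=0$ to a disc of radius greater than $1$. By \eqref{eq:branch}, its value at $t=1$ is $O_n^m(\by_j)$. Its Taylor series at $t=1$ is the classical re-expansion, grouped by degree. Indeed, the terms agree at real points because $I_k^l$ is homogeneous of degree $k$, and hence at admissible points by analytic continuation.
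\end{proof}

For the Laplace kernels, shifting a local expansion that has already been truncated is a polynomial identity and adds no error.

\section{Discussion and Conclusion}

We have derived the truncation estimates of \cite{GGHRW} from the single inequality \eqref{eq:key}. The proof explains the form of the constants: $s_\pm=|1+iL/2|\pm L/2$ are the two sides of a triangle inequality. Nothing is lost by this argument. For $d=2$, $\psi_1(t)=Lt$ and $\psi_2=0$, put $p=\Re z_1+i\Re z_2$. Then
\[
    z_1+iz_2=(1+iL/2)\,p+i(L/2)\,\bar p,
\]
whose modulus attains both $s_-|p|$ and $s_+|p|$ as $p$ rotates. Since $\lambda_-=(y_1+iy_2)/(x_1+ix_2)$, the bound $|\lambda_\pm|\le C$ is attained.

The limitations of the original analysis remain. The Helmholtz bounds come with no explicit value of $P_0$. The expansion centers must satisfy Assumption~\ref{assump}, and Corollary~\ref{cor:translation} concerns the translation of untruncated expansions. We do not treat the 3-D Helmholtz translation operators, whose error analysis is also left open in \cite{GGHRW}.

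\end{document}
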